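# EVERY UPPER SEMICOMPUTABLE NUMBER IS THE TRACE-INFIMUM OF AN INTEGER QUADRATIC POLYNOMIAL ON THE NONCOMMUTATIVE POLYDISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal values of dimension-free trace optimization problems with integer data. A real number is the infimum of the normalized trace of an integer noncommutative polynomial, over symmetric matrix contractions of all sizes, if and only if it is the infimum of a computable sequence of rationals. Quadratic polynomials suffice, with the number of variables depending on the value. In particular, one fixed quadratic polynomial has an uncomputable trace-infimum, and the sizes of its near-optimal matrices admit no computable bound. The proof combines an exact penalty construction with Natarajan and Zhang's form of the theorem MIP\* = RE.

When arbitrary feasible finite archimedean sets of integer constraints are allowed, the minima over type II$_1$ algebras are exactly the real numbers that are suprema of computable sequences of rationals. These minima are the limits of the tracial Lasserre relaxation scheme.

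*2020 Mathematics Subject Classification.* Primary 90C22, 46L10; Secondary 03D78, 13J30, 81P45.

*Key words and phrases.* noncommutative polynomial, trace optimization, exact penalty, semicomputable number, nonlocal game, free positivity.

## 1. INTRODUCTION

Free real algebraic geometry deals with inequalities between polynomials in noncommuting (nc) variables that hold for matrices of every size. The best constant in such an inequality is the value of an optimization problem. For the smallest eigenvalue on the nc ball or polydisc, one semidefinite program (SDP) computes this value [CKP12]. It is therefore algebraic when the data are rational.

For the trace, Klep and Povh [KP16] distinguish the infimum $f_\star$ over matrices from the minimum $f_\star^{\mathrm{II}_1}$ over type II$_1$ von Neumann algebras. Under archimedean constraints their hierarchy of SDPs converges to $f_\star^{\mathrm{II}_1}$. A flat optimal solution certifies that both numbers equal the value of one SDP. Here we ask what these numbers can be in the absence of flatness.

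The infimum $f_\star$ need not be attained [DPP19]. It follows from MIP\* = RE [JNV+20] that the two values can differ, and that no algorithm approximates $f_\star$ for all $f$; see [KS08, GH24], and [WZ26, Wan26] for work on separating polynomials. For a fixed, sufficiently large number of measurements, the related sets of quantum correlations have an undecidable exact membership problem [FMS21] and are not semialgebraic [GJL26]. The undecidability results concern infinite families of instances. They leave open whether each individual $f_\star$ is a computable number.

### 1.1. Contribution and reader's guide.

Searching through matrices approximates $f_\star$ from above, and the hierarchy approximates $f_\star^{\mathrm{II}_1}$ from below. We show that for integer data there are no further restrictions on either number.

- Every upper semicomputable real equals $f_\star$ for an integer quadratic polynomial $f$ on an nc polydisc (Theorem 6.2). More generally, linear perturbations of such a polynomial realize the support function of any enumerable convex subset of a cube (Theorem 6.1).
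- Every lower semicomputable real equals $f_\star^{\mathrm{II}_1}$ for an integer linear polynomial $f$ and a finite archimedean set of integer constraints (Theorem 6.5).
- For every polynomial-time computable real, such as $\pi$, both values can be made equal to that real on an nc polydisc (Proposition 6.6).

The number of variables depends on the prescribed value. Only the first result uses MIP\* = RE. The model for such characterizations is the description of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [HM10]. A related universality result for faces of entropy cones appears in [Uni26].

The main difficulty is that on the polydisc all relations must be enforced by a penalty. To obtain a prescribed value exactly, a violation of size $\mu$ may improve the objective by at most $O(\mu)$. We arrange that the $j$-th binary digit enters the objective with weight $2^{-j}$, while the first $j$ digits are checked with a loss of only $2^{O(\sqrt j)}$. The errors then form a convergent series.

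Section 3 converts finite systems of relations into quadratic polynomials. Section 4 replaces a computable list of relations by a finite system, with polynomial loss. Section 5 constructs the list that checks the digits, and Section 6 derives the main results.

## 2. PRELIMINARIES

### 2.1. Notation.

We write $\mathbb Z\langle\underline X\rangle$ for the integer nc polynomials in symmetric variables $X_1,\dots,X_n$, and $\operatorname{Sym}\mathbb Z\langle\underline X\rangle$ for the symmetric ones. The trace $\operatorname{tr}$ of a matrix is normalized. Distances in $\mathbb R^r$ refer to the maximum norm.

A *tracial algebra* $(\mathcal M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. We put $\|a\|_2=\tau(a^*a)^{1/2}$. Multiplication by a contraction, on either side, does not increase this norm. A *symmetry* is a self-adjoint unitary. We set $\operatorname{sign}(0)=1$, so that $\operatorname{sign}(a)$ is a symmetry for every self-adjoint $a$.

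For projections $p,q$ we have $\tau(pq)\le\min\{\tau(p),\tau(q)\}$, whence
$$|\tau(p)-\tau(q)|\le\|p-q\|_2^2. \tag{1}$$
The square in (1) is what makes an exact penalty possible.

### 2.2. Trace optimization.

Let $S\cup\{f\}\subseteq\operatorname{Sym}\mathbb Z\langle\underline X\rangle$ be finite. As in [KP16], $\mathcal D_S$ is the set of tuples $\underline A$ of real symmetric matrices, of any size, with $g(\underline A)\succeq0$ for all $g\in S$. The set $\mathcal D_S^{\mathrm{II}_1}$ is defined in the same way, using self-adjoint tuples in tracial algebras of type II$_1$ with separable predual. Then
$$f_\star=\inf_{\underline A\in\mathcal D_S}\operatorname{tr}f(\underline A),\qquad f_\star^{\mathrm{II}_1}=\inf_{\underline A\in\mathcal D_S^{\mathrm{II}_1}}\tau(f(\underline A)).$$
We call $S$ *archimedean* if the quadratic module it generates contains $N-\sum_iX_i^2$ for some $N$. The *nc polydisc* is given by $S=\{1-X_1^2,\dots,1-X_n^2\}$.

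### 2.3. Semicomputability.

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. It is *lower semicomputable* if it is the supremum of such a sequence. It is computable if and only if it is both.

A set $K\subseteq[-1,1]^r$ is an *enumerable convex set* if it is the closed convex hull of a computable sequence of rational points.

### 2.4. Games.

**Definition 2.1.** A *game* consists of a finite set of questions $q$, a set $\{0,1\}^l$ of answers $a$, and a set $\Omega$ of losing quadruples $(q,a,q',a')$. It is given by its full table.

The game is *perfect* if there are complex matrix projections $E^q_a$ such that $\sum_aE^q_a=1$ for all $q$, and $E^q_aE^{q'}_{a'}=0$ for all quadruples in $\Omega$.

The game is *hard* for $(\mathcal M,\tau)$ if
$$\sum_{(q,a,q',a')\in\Omega}\tau\big(V^*E^q_aVE^{q'}_{a'}\big)\ge\tfrac12\|V\|_2^2 \tag{2}$$
for all $V\in\mathcal M$ and all positive $E^q_a\in\mathcal M$ with $\sum_aE^q_a=1$ for all $q$.

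We use Natarajan and Zhang's strengthening of [JNV+20]. For the synchronous formulation see also [MS24, Section 2].

**Theorem 2.2** (Natarajan & Zhang [NZ23]). *There is a two-prover one-round protocol, with a polynomial-time verifier, that assigns a synchronous game to each Turing machine. If the machine has description length $b$, the game has a bounded number of uniformly distributed questions, and answers of length $\operatorname{polylog}(b)$.*

*If the machine halts on empty input, the game has a perfect finite-dimensional synchronous strategy. Otherwise every finite-dimensional entangled strategy loses with probability at least $1/2$.*

**Corollary 2.3.** *From a Turing machine of description length $b$ one can compute a game in time $2^{\operatorname{polylog}(b)}$. It is perfect if the machine halts, and hard for every complex matrix algebra otherwise.*

*Proof.* Tabulate the verifier. A perfect finite-dimensional synchronous strategy gives projections as in Definition 2.1 [PSS+16].

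For hardness, regard a nonzero $k\times k$ matrix $V$, after normalization, as a state in $\mathbb C^k\otimes\mathbb C^k$. Let the players measure with the $E^q_a$ and with their transposes. The probability of losing is at most the left-hand side of (2) divided by $\|V\|_2^2$. ∎

## 3. SYSTEMS OF RELATIONS AND QUADRATIC POLYNOMIALS

In this section we reduce our problem to the construction of finitely many relations with a linear error bound.

### 3.1. Systems.

**Definition 3.1.** A *system* consists of finitely many letters and finitely many *relations*, which are rational $*$-polynomials in the letters. Each letter is declared to be a contraction, a unitary or a symmetry. Some symmetries $o_1,\dots,o_r$ are distinguished.

An *assignment* gives the letters values of the declared types in a tracial algebra. Its *defect* $\mu$ is the sum of the squared 2-norms of the relations. Its *output* is $(\tau(o_1),\dots,\tau(o_r))$.

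A point of $\mathbb R^r$ is *approachable* if it is a limit of outputs of complex matrix assignments whose defects tend to $0$.

We write $u=v$ for the relation $u-v$. From now on $\mathcal C$ denotes a class of tracial algebras containing all complex matrix algebras, and $K\subseteq[-1,1]^r$ is nonempty, compact and convex.

**Definition 3.2.** A system is *sharp for $K$ on $\mathcal C$* if every point of $K$ is approachable, and there is a constant $C$ such that every assignment in an algebra from $\mathcal C$ satisfies
$$\operatorname{dist}(\text{output},K)\le C\mu.$$

### 3.2. Reduction to degree two.

Call a system *elementary* if all its letters are symmetries, and each relation is either affine linear with integer coefficients or of the form $(1+X)(1+X')$. The next proof uses standard block matrix devices; cf. [Slo19].

**Proposition 3.3.** *For every system $\Sigma$ there are an elementary system $\Sigma'$ and a constant $C$ with the following properties.*

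(a) *An assignment of $\Sigma'$ with defect $\mu$ yields an assignment of $\Sigma$ in the same algebra, with the same output and defect at most $C\mu$.*

(b) *A complex matrix assignment of $\Sigma$ with defect $\mu$ yields a real matrix assignment of $\Sigma'$, with the same output and defect at most $C\mu$.*

*Proof.* Substitute $g_1g_2$ for each unitary letter and $(g_1g_2+g_3g_4)/2$ for each contraction letter, using new symmetries every time. No matrix assignment is lost, for the following reasons. A square complex contraction is the mean of two unitaries. Passing to real matrices of twice the size preserves output and defect. Finally, a real orthogonal matrix is a product of two real symmetries, since a plane rotation is a product of two reflections. We may therefore assume that all letters $g$ of $\Sigma$ are symmetries.

We construct $\Sigma'$ by two moves. The first adds a letter, together with a relation equating it to a rational affine combination of earlier letters. We always clear denominators.

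The second move applies to two letters $A,B$. It adds a letter $A'$ and four letters $2P_k-1$, with the relations
$$P_kP_{k'}=0\ \ (k\ne k'),\qquad P_1+P_2+P_3+P_4=1,$$
$$A=P_1+P_2-P_3-P_4,\quad B=P_1-P_2+P_3-P_4,\quad A'=P_1-P_2-P_3+P_4.$$
These imply $AB=BA=A'$, and they can be solved whenever $A$ and $B$ commute. Thus we can impose commutation, and we can name products of commuting letters.

Start with the letters $g$ and four more, $\sigma_1,\xi_1,\sigma_2,\xi_2$. Make the three groups $\{g\}$, $\{\sigma_1,\xi_1\}$ and $\{\sigma_2,\xi_2\}$ commute with one another. Add the letters $(3\sigma_k+4\xi_k)/5$. That such a letter squares to $1$ says exactly that $\sigma_k$ and $\xi_k$ anticommute. We obtain two commuting copies of the $2\times2$ matrices, with
$$\sigma_k=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad \xi_k=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Suppose the letters $A,B$ commute with $\sigma_1,\xi_1$. Add a letter $Z$ commuting with $\sigma_1,\xi_1$. Then add
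$$\tfrac12(B+\sigma_1B+Z-\sigma_1Z)=\operatorname{diag}(B,Z)$$
and make it commute with $\xi_1A$. This says exactly that $Z=ABA$, so we can also name conjugates.

In the second copy of the $2\times2$ matrices, put
$$D_g=\tfrac12(g+\sigma_2g+1-\sigma_2)=\begin{bmatrix}g&0\\0&1\end{bmatrix},\qquad \widehat w=\begin{bmatrix}0&w\\w^*&0\end{bmatrix},$$
where $w$ is a word in the letters $g$. Since $\widehat1=\xi_2$ and $\widehat{gw}=D_g\widehat wD_g$, we can name $\widehat w$ for each word occurring in $\Sigma$. Replace every relation $\sum_wc_ww$ of $\Sigma$ by the linear relation $\sum_wc_w\widehat w$. This defines $\Sigma'$.

For (b), tensor the real assignment with $I_4$ and give the new letters their intended values. Only the last relations can fail, and $\|\sum c_w\widehat w\|_2=\|\sum c_ww\|_2$.

For (a), note that all deductions above were algebraic. Hence, modulo the identities $X^2=1$, each relation of $\Sigma$ lies in the two-sided ideal generated by the relations of $\Sigma'$ and their adjoints. A fixed expression witnessing this bounds its 2-norm by a constant times $\sqrt\mu$. ∎

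**Corollary 3.4.** *Suppose some system is sharp for $K$ on $\mathcal C$. Then there is a $p\in\operatorname{Sym}\mathbb Z\langle\underline X\rangle$ of degree at most two such that*
$$\inf\ \tau\big(p+t_1X_1+\dots+t_rX_r\big)=\min_{y\in K}\langle t,y\rangle\qquad\text{for all }t\in[-1,1]^r. \tag{3}$$
*The infimum may be taken over self-adjoint contractions or over symmetries, either in real matrix algebras or in the algebras from $\mathcal C$.*

*Proof.* By Proposition 3.3 we may assume that the system is elementary, and that the points of $K$ are approached by real matrices. Name the letters $X_1,\dots,X_n$, with the outputs first.

Let $p_0$ be the sum of the squares of the linear relations, plus
$$2(1+X)(1+X')+2(1+X')(1+X)$$
for each of the other relations. For symmetries, $\|(1+X)(1+X')\|_2^2=4\tau((1+X)(1+X'))$, so $\tau(p_0)=\mu$. Put
$$p=Np_0+N'\sum_i(1-X_i^2),$$
where $N\ge rC$ is an integer and $C$ is the constant of sharpness. Sharpness gives (3) for symmetries.

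Choose the integer $N'$ so large that every $X_i^2$ has a nonpositive coefficient in $p$. The objective is then concave in each variable separately. A self-adjoint contraction is an average of symmetries,
$$A=\frac12\int_{-1}^1\operatorname{sign}(A-s)\,ds,$$
and these are real if $A$ is. By Jensen's inequality we can replace the variables by symmetries, one at a time, without increasing the objective. ∎

## 4. FROM INFINITELY MANY RELATIONS TO FINITELY MANY

We next prove a tracial analogue of Higman's embedding theorem with polynomial loss. Simulating a machine by word relations goes back to Post [Pos47], and attaching letters to its rules goes back to Boone [Boo59]. Embeddings of groups with polynomial cost were constructed in [BORS02], and quantitative embeddings were applied to trace positivity in [MSZ23]. We need a version that also preserves matrix approximations.

### 4.1. Relators.

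Fix a finite set of unitary letters. A *relator* is a product of factors $(1\pm w)/2$, where each $w$ is a word in these letters and their adjoints.

**Proposition 4.1.** *Suppose a Turing machine prints relators $R_1,R_2,\dots$, completing $R_k$ at time $T_k$. Then there are a system containing the given unitary letters and a constant $C$ with the following properties.*

(a) *Every assignment with defect $\mu$ satisfies $\|R_k\|_2^2\le CT_k^C\mu$ for all $k$.*

(b) *For every $\varepsilon>0$ there is a $k$ with the following property. Any unitary matrices annihilating $R_1,\dots,R_k$ extend, after tensoring with an identity matrix, to a matrix assignment with defect at most $\varepsilon$.*

*Proof.* **Step 1: the machine.** A relator can be computed in two registers, starting from $(1,1)$, by the instructions
$$(F_1,F_2)\mapsto(F_1,F_2y),\qquad (F_1,F_2)\mapsto\Big(\frac{F_1\pm F_2}2,\frac{F_1\pm F_2}2\Big).$$
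Here $y$ is a unitary letter or its adjoint, and the two signs agree. Once $F_1$ is the relator, the instruction *test* is issued, which resets the registers to $(1,1)$. There is also an idle instruction. The registers always contain contractions.

At polynomial cost in time, we may assume that the machine is deterministic, has one tape infinite to the right, and issues one instruction at each step.

Modify the machine to count its original steps $s$ on a second track. Whenever $s$ reaches a power of two, it performs six idle steps marked as *doubling*. The new time $t$ satisfies $s\le t=O((s+1)^2)$. Let $B_t$ be $2$ raised to the number of doubling steps up to time $t$. Then, for positive constants $c,c'$,
$$ct^3\le B_t\le c't^6\qquad(t\ge1). \tag{4}$$

Write the configuration at time $t$ as a word $\Gamma_t$ of length $O(t+1)$. It consists of tape letters, including an end marker $\dashv$, and exactly one head letter, which records the state and the scanned symbol. The machine is given by finitely many rules $\theta:\ell\to\ell'$ of the forms
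$$h\to h',\qquad hb\to ah',\qquad ah\to h'b,\qquad h\dashv\ \to ah'\dashv.$$
Exactly one left side occurs in each $\Gamma_t$. Each right side has at most one tape letter on either side of its head letter.

Every rule carries an instruction and a multiplicity $m_\theta$, which is $2$ for doubling steps and $1$ otherwise. By (4) we can fix an integer
$$N\ge\sum_{t\ge0}\frac{|\Gamma_t|+1}{B_t}. \tag{5}$$

**Step 2: the system.** Add the following contraction letters:

- the tape letters and head letters;
- $W_1$ and $W_2$;
- $\lambda_{0,\kappa}$ and $\rho_{0,\kappa}$ for $1\le\kappa\le N$;
- $\lambda_{\theta,\kappa}$ and $\rho_{\theta,\kappa}$ for each rule $\theta$ and $1\le\kappa\le m_\theta$.

Impose the following relations, for every rule $\theta:\ell\to\ell'$.

(R1) $1=\sum_\kappa\lambda_{0,\kappa}\Gamma_0\rho_{0,\kappa}$ and $\ell=\sum_\kappa\lambda_{\theta,\kappa}\ell'\rho_{\theta,\kappa}$.

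(R2) $x\rho_{\theta,\kappa}b=xb\rho_{\theta,\kappa}$ and $b\lambda_{\theta,\kappa}x=\lambda_{\theta,\kappa}bx$, where $b$ is a tape letter and $x$ is a tape letter or $\ell'$.

(R3) Every $\rho$ commutes with the unitary letters and their adjoints.

(R4) $W_i\rho_{0,\kappa}=\rho_{0,\kappa}$ and $W_i\rho_{\theta,\kappa}=\rho_{\theta,\kappa}W_i'$, where $(W_1',W_2')$ results from applying the instruction of $\theta$ to $(W_1,W_2)$.

(R5) $\rho_{\theta,\kappa}W_1=0$ if the instruction of $\theta$ is *test*.

**Step 3: proof of (a).** Put $\delta=\sqrt\mu$. Applying one relation inside a product of contractions costs at most $\delta$ in 2-norm.

Let $\theta_t$ be the rule turning $\Gamma_{t-1}=u\ell v$ into $\Gamma_t=u\ell'v$. Apply (R1) to $\ell$. Then use (R2) to move $\rho$ through $v$ and $\lambda$ through $u$. This gives
$$\Big\|\Gamma_{t-1}-\sum_\kappa\lambda_{\theta_t,\kappa}\Gamma_t\rho_{\theta_t,\kappa}\Big\|_2\le(1+2|\Gamma_t|)\delta.$$
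There are $NB_t$ sequences $(\kappa_0,\dots,\kappa_t)$. For each of them put
$$\Theta_t=\rho_{\theta_t,\kappa_t}\cdots\rho_{\theta_1,\kappa_1}\rho_{0,\kappa_0},\qquad \Lambda_t=\lambda_{0,\kappa_0}\lambda_{\theta_1,\kappa_1}\cdots\lambda_{\theta_t,\kappa_t}.$$
Summing over all sequences and using (4), we get
$$\Big\|1-\sum\Lambda_t\Gamma_t\Theta_t\Big\|_2=O(t^8)\,\delta. \tag{6}$$

Let $F_i(t)$ be the register contents at time $t$, evaluated at the assigned unitaries. Let $\eta_t$ be the maximum of $\|W_i\Theta_t-\Theta_tF_i(t)\|_2$ over $i$ and over all sequences. By (R4), $\eta_0\le\delta$.

To pass from $t-1$ to $t$ we use (R4) once and (R3) at most $t$ times. Multiplication by a unitary and averaging do not increase the previous error. Hence $\eta_t\le\eta_{t-1}+(t+1)\delta$, and $\eta_t=O(t^2)\delta$.

Suppose $R_k$ is tested at step $t$, so that $R_k=F_1(t-1)$. By (R5),
$$\|\Theta_tR_k\|_2\le\|\rho_{\theta_t,\kappa_t}W_1\Theta_{t-1}\|_2+\eta_{t-1}=O(t^2)\,\delta.$$
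Multiplying (6) on the right by the contraction $R_k$ now gives $\|R_k\|_2=O(t^8)\delta$. Since $t$ is polynomial in $T_k$, this proves (a).

**Step 4: proof of (b).** Fix $T$, and assume that the given unitary matrices annihilate all relators tested up to time $T$.

For $0\le t\le T$, take a row of vertices $(t,0),\dots,(t,|\Gamma_t|)$. Attach the space $\mathbb C^{B_T/B_t}$ to each vertex of row $t$. By (5), the direct sum of these spaces can be padded to a space $\mathcal H$ of dimension $NB_T$. We define partial isometries on $\mathcal H$, each of them zero where it is not specified.

A tape or head letter maps the space at $(t,i)$ identically onto the one at $(t,i-1)$ if it is the $i$-th letter of $\Gamma_t$. A word therefore acts by traversing its occurrences from right to left.

For $1\le t\le T$, write $\theta=\theta_t$, $\Gamma_{t-1}=u\ell v$ and $\Gamma_t=u\ell'v$. Split $\mathbb C^{B_T/B_{t-1}}$ into $m_\theta$ copies of $\mathbb C^{B_T/B_t}$.

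- For $0\le i\le|v|$, the letter $\rho_{\theta,\kappa}$ maps the $\kappa$-th copy at $(t-1,|u\ell|+i)$ onto the space at $(t,|u\ell'|+i)$.
- For $0\le i\le|u|$, the letter $\lambda_{\theta,\kappa}$ maps the space at $(t,i)$ onto the $\kappa$-th copy at $(t-1,i)$.

Also split $\mathcal H$ into $N$ blocks of dimension $B_T$. The letter $\rho_{0,\kappa}$ identifies the $\kappa$-th block with the space at $(0,|\Gamma_0|)$. The letter $\lambda_{0,\kappa}$ maps the space at $(0,0)$ back by the inverse identification.

Finally, tensor $\mathcal H$ with the space of the given unitaries. Let $W_i$ act on row $t$ as $I\otimes F_i(t)$, and as zero on the padding. Relations (R3)–(R5) hold by construction.

The two sides of the first relation in (R2) could differ only on a vertex $(t-1,|u\ell|)$ with $\theta_t=\theta$. There the left side vanishes. So does the right side, because $u\ell'$ ends neither in two tape letters nor in $\ell'b$.

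The two sides of the second relation could differ only if $b$ is read as the first letter of the displayed $\ell'$ in $\Gamma_t$. Then $x$ would have to begin with the head letter. This is impossible, since $x$ is a tape letter or equals $\ell'$, which begins with $b$.

Relation (R1) holds except at the one occurrence of a left side in row $T$. The defect is therefore $1/(NB_T)$, which tends to $0$ as $T\to\infty$. ∎

### 4.2. Conditions on countably many projections.

Let $b_1,b_2,\dots$ be variables standing for projections. A *literal* is $b_i$ or $1-b_i$. A *condition* requires one of the following polynomials to vanish:

- a commutator $[b_i,b_k]$;
- the anticommutator of $2b_i-1$ and $2b_k-1$;
- a product of literals.

**Theorem 4.2.** *Let $r\in\mathbb N$. Suppose a Turing machine prints conditions $\gamma_1,\gamma_2,\dots$, with indices in unary, completing $\gamma_k$ at time $T_k$. Then there are a system with $r$ outputs and a constant $C$ with the following properties.*

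(a) *An assignment in $(\mathcal M,\tau)$ with defect $\mu$ yields projections $b_i\in\mathcal M$ such that*
$$\|\gamma_k(b)\|_2^2\le CT_k^C\mu\quad(k\ge1),\qquad |\tau(o_i)-\tau(2b_i-1)|\le C\mu\quad(i\le r).$$

(b) *For every $\varepsilon>0$ there is a $k$ with the following property. Complex matrix projections satisfying $\gamma_1,\dots,\gamma_k$ yield a matrix assignment with defect at most $\varepsilon$ and output $(\operatorname{tr}(2b_i-1))_{i\le r}$.*

*Proof.* We use a commutator device in the spirit of [NN59]. Take three unitary letters $s,u,v$, and let $z_i$ be the group commutator of $s^{-i}us^i$ and $v$. This word has length $O(i)$ and will stand for $2b_i-1$.

Translate the three kinds of conditions into the relators
$$\frac{1-(z_iz_k)^2}2,\qquad\frac{1+(z_iz_k)^2}2,\qquad\prod\frac{1\pm z_i}2.$$
Print also $(1-z_i^2)/2$ before the first use of $z_i$, and at the start for $i\le r$. The translation takes polynomial time. Apply Proposition 4.1, and add symmetries $o_i$ with the relations $o_i=z_i$ for $i\le r$.

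For (a), define $b_i$ by $2b_i-1=\operatorname{sign}(z_i+z_i^*)$. Functional calculus gives
$$\|z_i-(2b_i-1)\|_2\le\|1-z_i^2\|_2.$$
The relator for $\gamma_k$ contains $O(T_k)$ occurrences of the $z_i$. Replacing them one by one gives the first estimate. The second follows from (1), applied to $(1+o_i)/2$ and $b_i$.

For (b), let $b_1,\dots,b_L$, with $L\ge r$, be projections on $\mathbb C^d$ that include all variables in the conditions concerned. Put $Z_i=2b_i-1$ and $Z_0=I$. Work on $(\mathbb C^2\otimes\mathbb C^d)^{\otimes(L+1)}$, with factors numbered $0,\dots,L$.

Let $u=\bigotimes_i\operatorname{diag}(Z_i,I)$, and let $v$ swap the two coordinates of $\mathbb C^2$ in factor $0$. Let $s$ be the cyclic shift for which $s^{-i}us^i$ has $\operatorname{diag}(Z_i,I)$ in factor $0$. Then $z_i$ acts as $\operatorname{diag}(Z_i,Z_i)$ on factor $0$, and trivially on the others. The required relators vanish, so Proposition 4.1(b) applies. ∎

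## 5. SHARP SYSTEMS FOR CONVEX SETS

### 5.1. Tests.

Binary digits $x_{j,i}$, with $j\ge1$ and $i\le r$, determine the point of $[-1,1]^r$ with coordinates
$$\sum_{j\ge1}2^{-j}(2x_{j,i}-1). \tag{7}$$
A prefix $x\in\{0,1\}^{rj}$ determines a closed cube $Q_x$ of side $2^{1-j}$. We call $x$ *far* if $\operatorname{dist}(Q_x,K)\ge2^{-j}$.

**Definition 5.1.** A *test for $K$ on $\mathcal C$* is an algorithm that computes a game $G_x$ from $x\in\{0,1\}^{rj}$ in time $2^{O(\sqrt j)}$, such that

(i) $G_x$ is perfect if $Q_x$ meets $K$;

(ii) $G_x$ is hard for every algebra in $\mathcal C$ if $x$ is far.

We may assume that the sets of questions and answers depend only on $j$. Indeed, questions that never lose and answer bits that are ignored affect neither perfectness nor hardness.

### 5.2. Sequential measurements.

Our digits will be projections that commute only approximately. As is common in the analysis of interactive proofs, we measure them one after another.

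For projections $p_1,\dots,p_n\in\mathcal M$ and $y\in\{0,1\}^n$, put
$$V_y=p_n^{(y_n)}\cdots p_1^{(y_1)},\qquad\text{where } p^{(1)}=p,\quad p^{(0)}=1-p. \tag{8}$$
For a family $(a_y)_y$ in $\mathcal M$, write $|||a_y|||^2=\sum_y\|a_y\|_2^2$.

**Lemma 5.2.** *We have $\sum_yV_y^*V_y=\sum_yV_yV_y^*=1$. For $a\in\mathcal M$ and $k\le n$, we have $|||V_ya|||=\|a\|_2$ and*
$$|||V_ya-aV_y|||\le\sqrt2\sum_i\|[p_i,a]\|_2,\qquad |||V_yp_k-y_kV_y|||\le\sqrt2\sum_{i<k}\|[p_i,p_k]\|_2.$$

*Proof.* The first two identities follow by summing over one bit at a time. They imply $|||V_ya|||=\|a\|_2$.

Expand $V_ya-aV_y$ by the Leibniz rule. The $i$-th term is $\pm V'[p_i,a]V''$, where $V'$ and $V''$ are the products over the indices above and below $i$. By the identities for these shorter lists, this term has norm $\sqrt2\|[p_i,a]\|_2$.

For the last estimate, write $V_y=V'V''$ with $V''$ the product over the indices below $k$. Then $V_yp_k-y_kV_y=V'[V'',p_k]$, and the previous estimate applies. ∎

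### 5.3. The construction.

**Theorem 5.3.** *If $K$ has a test on $\mathcal C$, then some system is sharp for $K$ on $\mathcal C$.*

*Proof.* We list conditions in levels $j=1,2,\dots$ and apply Theorem 4.2.

**Averaging conditions.** For $i\le r$, level $j$ involves the variables
$$d=d_{j,i},\quad m=m_{j,i},\quad m'=m_{j+1,i},\quad c=c_{j,i},\quad h=h_{j,i}.$$
We require that $c$ and $h$ commute with $d$ and $m'$, that $2c-1$ and $2h-1$ anticommute, and that
$$cm(1-d)=c(1-m)d=0,\qquad(1-c)m(1-m')=(1-c)(1-m)m'=0. \tag{9}$$
Informally, $d$ is a digit, $c$ is a fair coin, and $m$ equals $d$ or $m'$ according to the coin. The variables $b_1,\dots,b_r$ of Theorem 4.2 are $m_{1,1},\dots,m_{1,r}$.

**Testing conditions.** By the standard simulation of machines by circuits, a Boolean circuit computes the table of $G_x$ from $x\in\{0,1\}^{rj}$. Its gates have at most two inputs, and it can be constructed in time $2^{O(\sqrt j)}$.

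Assign variables $p_1,\dots,p_n$ to its wires. The first $rj$ are the digits $d_{1,1},\dots,d_{j,r}$ in lexicographic order, and the others are new. For each quadruple $\omega=(q,a,q',a')$, one wire $p_\omega$ says whether $\omega$ is losing.

For each question $q$, take new variables $e^q_1,\dots,e^q_l$, one for each answer bit. Let $N^q_a$ be the product (8) formed from these variables and the answer $a$. We require the following.

- The wires commute with one another and with all $e^q_k$ of this level.
- For each gate, and each choice of values on its wires that violates the gate, the product of the corresponding literals vanishes.
- For each quadruple $\omega$, we have $p_\omega N^q_a(N^{q'}_{a'})^*=0$.

The last expression is also a product of literals. All conditions of levels at most $j$ can be printed in time $2^{O(\sqrt j)}$. Let $\Sigma$ be the system given by Theorem 4.2.

**Points of $K$ are approachable.** Expand a point of $K$ as in (7), and fix $J$. Give the digits and wires of levels at most $J$ their correct values in $\{0,1\}$.

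Each game $G_x$ that occurs is perfect. Place the projections $E^q_a$ of each level on a separate tensor factor, and put $e^q_k=\sum_{a:a_k=1}E^q_a$. Then $N^q_a=E^q_a$, so the testing conditions hold.

Let $2c_{j,i}-1$ and $2h_{j,i}-1$ be anticommuting symmetries on a further factor $\mathbb C^2$, one factor for each $(j,i)$. Put $m_{J+1,i}=0$ and
$$m_{j,i}=c_{j,i}d_{j,i}+(1-c_{j,i})m_{j+1,i}\qquad(j\le J).$$
The averaging conditions of levels at most $J$ hold, and $\operatorname{tr}m_{1,i}=\sum_{j\le J}2^{-j}x_{j,i}$. Now let $J\to\infty$ and use Theorem 4.2(b).

**The error bound.** Fix an assignment of $\Sigma$ with defect $\mu$ in an algebra $(\mathcal M,\tau)$ from $\mathcal C$. Take the projections given by Theorem 4.2(a).

We write $a\approx_ja'$ if $\|a-a'\|_2^2\le2^{O(\sqrt j)}\mu$, with constants independent of $j$ and of the assignment. For families we use the same notation with the norm $|||\cdot|||$. Every condition $\gamma$ of level $j$ satisfies $\gamma\approx_j0$. A sum of $2^{O(\sqrt j)}$ errors of this size is again of this size.

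*Step 1: the output is determined by the traces of the digits.* Since $m(1-d)-(1-m)d=m-d$, conditions (9) give
$$m\approx_jcd+(1-c)m'.$$
With $H=2h-1$, the other averaging conditions then give $HmH\approx_j(1-c)d+cm'$. The matrix
$$U=\begin{bmatrix}c&1-c\\1-c&c\end{bmatrix}$$
is a symmetry in $M_2(\mathcal M)$, and
$$U\begin{bmatrix}d&0\\0&m'\end{bmatrix}U\approx_j\begin{bmatrix}m&0\\0&HmH\end{bmatrix}.$$
Both sides are exact projections. Thus (1) yields
$$|\tau(d_{j,i})+\tau(m_{j+1,i})-2\tau(m_{j,i})|\le2^{O(\sqrt j)}\mu.$$
Multiply by $2^{-j}$ and sum over $j$. The terms involving $m$ telescope, and Theorem 4.2(a) gives
$$\tau(o_i)=\sum_{j\ge1}2^{-j}\big(2\tau(d_{j,i})-1\big)+O(\mu). \tag{10}$$

*Step 2: the digits define a random point.* Form the products $V_x$ of (8) for the initial segments of the list of digits. The numbers $\|V_x\|_2^2$ are consistent probability distributions. They define a random digit sequence, and hence by (7) a random point $Y\in[-1,1]^r$.

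Let $d$ be one of the digits, and let $x$ range over the values of the preceding digits. By Lemma 5.2, the probability that this digit is $1$ equals
$$\sum_x\|dV_x\|_2^2=\tau\Big(d\sum_xV_xV_x^*\Big)=\tau(d).$$
So (10) says that
$$\text{output}=\mathbb EY+O(\mu). \tag{11}$$

*Step 3: far prefixes are unlikely.* Fix $j$, and form $V_y$ from all wires of level $j$. The digits come first among the wires. Hence the probability of a prefix $x\in\{0,1\}^{rj}$ is the sum of $\|V_y\|_2^2$ over all $y$ extending $x$.

For a gate condition $\gamma$, let $\gamma(y)\in\{0,1\}$ be its value at $y$. Lemma 5.2, applied to each literal in turn, gives
$$\gamma(y)V_y\approx_jV_y\gamma\approx_j0.$$
Therefore the $y$ that violate some gate have total weight at most $2^{O(\sqrt j)}\mu$.

In the same way, for each quadruple $\omega=(q,a,q',a')$,
$$y_\omega N^q_aV_y(N^{q'}_{a'})^*\approx_jy_\omega V_yN^q_a(N^{q'}_{a'})^*\approx_jV_y\,p_\omega N^q_a(N^{q'}_{a'})^*\approx_j0. \tag{12}$$

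The elements $E^q_a=(N^q_a)^*N^q_a$ are positive, and $\sum_aE^q_a=1$ by Lemma 5.2. Suppose $y$ violates no gate and extends a far prefix $x$. Then $(y_\omega)_\omega$ is the table of the hard game $G_x$, and (2) gives
$$\|V_y\|_2^2\le2\sum_\omega y_\omega\big\|N^q_aV_y(N^{q'}_{a'})^*\big\|_2^2.$$
Sum over these $y$ and use (12). It follows that the prefix of level $j$ is far with probability at most $2^{O(\sqrt j)}\mu$.

*Step 4: summation.* If that prefix is not far, then $\operatorname{dist}(Y,K)\le3\cdot2^{-j}$. Also $\operatorname{dist}(Y,K)\le2$ always. Since $K$ is convex,
$$\begin{aligned}\operatorname{dist}(\mathbb EY,K)\le\mathbb E\operatorname{dist}(Y,K)&\le\sum_{j\ge1}6\cdot2^{-j}\,\mathbb P\big[\operatorname{dist}(Y,K)>3\cdot2^{-j}\big]\\&\le\mu\sum_{j\ge1}2^{-j+O(\sqrt j)}=O(\mu).\end{aligned}$$
Together with (11), this proves the theorem. ∎

## 6. THE OPTIMAL VALUES

### 6.1. Optimization over matrices.

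**Theorem 6.1.** *Let $K\subseteq[-1,1]^r$ be an enumerable convex set. There are $n\ge r$ and $p\in\operatorname{Sym}\mathbb Z\langle X_1,\dots,X_n\rangle$ of degree at most two such that, on the nc polydisc,*
$$(p+t_1X_1+\dots+t_rX_r)_\star=\min_{y\in K}\langle t,y\rangle\qquad\text{for all }t\in[-1,1]^r.$$

*Proof.* For $x\in\{0,1\}^{rj}$, consider the machine that searches for a rational convex combination of the enumerated points at distance less than $2^{-j}$ from $Q_x$. It halts if $Q_x$ meets $K$, and it does not halt if $x$ is far. Its description can be written in time polynomial in $j$.

Corollary 2.3 turns this machine into a game in time $2^{\operatorname{polylog}(j)}\le2^{O(\sqrt j)}$. This is a test for $K$ on the class of complex matrix algebras. Apply Theorem 5.3 and Corollary 3.4. ∎

**Theorem 6.2.** *For $\beta\in\mathbb R$ the following are equivalent:*

(i) *$\beta$ is upper semicomputable;*

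(ii) *$\beta=f_\star$ on an nc polydisc, for some $f\in\operatorname{Sym}\mathbb Z\langle\underline X\rangle$ of degree at most two;*

(iii) *$\beta=f_\star$ on $\mathcal D_S$, for some finite $S\cup\{f\}\subseteq\operatorname{Sym}\mathbb Z\langle\underline X\rangle$.*

*Proof.* Assume (i), and choose an integer $N>|\beta|$. The interval $K=[\beta/N,1]$ is an enumerable convex set. With $p$ from Theorem 6.1, the polynomial $f=N(p+X_1)$ satisfies (ii).

Clearly (ii) implies (iii). Assume (iii). For rational $\lambda$ and a fixed matrix size, Tarski's procedure decides whether some $\underline A\in\mathcal D_S$ of that size has $\operatorname{tr}f(\underline A)<\lambda$. So the rationals $\lambda>\beta$ can be enumerated, which gives (i). ∎

**Corollary 6.3.** *There is a single integer quadratic polynomial $f$ with the following properties on the nc polydisc.*

(a) *The rational lower bounds for $\operatorname{tr}f$ cannot be enumerated by an algorithm. Hence no sound, effectively checkable family of certificates proves all of them.*

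(b) *There is no computable function $s$ such that, for every $k$, matrices of size at most $s(k)$ attain $f_\star$ to within $1/k$.*

*Proof.* Let $H\subseteq\mathbb N$ be the halting set, and put $\beta=-\sum_{k\in H}4^{-k}$. This number is upper semicomputable and not computable, so it is not lower semicomputable. The polynomial from Theorem 6.2 therefore satisfies (a). A function $s$ as in (b), together with Tarski's procedure, would compute $\beta$. ∎

Let $C_{qa}(n,2)$ be the closure of the set of finite-dimensional bipartite quantum correlations with $n$ binary measurements per party.

**Corollary 6.4.** *For some fixed $n$, the set $C_{qa}(n,2)$ is not the intersection of a computable sequence of closed rational half-spaces.*

*Proof.* Take $f$ as constructed in Corollary 6.3, and let $n$ be its number of variables. The synchronous points of $C_{qa}(n,2)$ are cut out by finitely many rational linear equations. They form the closure of the set of arrays $\operatorname{tr}(E^i_aE^k_b)$, where the $E^i_a$ are complex matrix projections with $E^i_0+E^i_1=1$ [PSS+16, KPS18].

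For $X_i=E^i_1-E^i_0$, the trace of $f$ is a rational affine function of this array. By Corollary 3.4, its minimum over the synchronous points is $f_\star$.

Suppose a sequence of half-spaces as in the statement exists. Minimize this affine function over the unit cube, subject to the synchronous equations and the first $k$ half-spaces. By compactness, these computable rational minima increase to $f_\star$. This contradicts Corollary 6.3(a). ∎

### 6.2. Limits of the relaxation scheme.

The results of this subsection do not use Theorem 2.2.

**Theorem 6.5.** *A real number $\alpha$ is lower semicomputable if and only if $\alpha=f_\star^{\mathrm{II}_1}$ for some finite $S\cup\{f\}\subseteq\operatorname{Sym}\mathbb Z\langle\underline X\rangle$ with $S$ archimedean. One can take $f$ linear and all constraints of degree at most two.*

*Proof.* Let $S$ be archimedean. By [KP16, Corollary 5.2], $f_\star^{\mathrm{II}_1}$ is the supremum of those $\lambda$ for which $f-\lambda$ lies, modulo commutators, in the quadratic module of $S$. For rational $\lambda$ and a fixed degree bound, this membership is decidable by Tarski's procedure. So $f_\star^{\mathrm{II}_1}$ is lower semicomputable whenever it is finite.

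Conversely, let $\alpha$ be lower semicomputable. Since $f$ can be multiplied by a positive integer, we may assume $|\alpha|<1$. Take $r=1$. The prefixes $x$ with $Q_x\subseteq(-\infty,\alpha)$ can be enumerated. List the conditions $V_x=0$ for these prefixes, interleaved with all averaging conditions from the proof of Theorem 5.3. Apply Theorem 4.2.

Consider an assignment with defect $0$ in any tracial algebra. By Steps 1 and 2 of that proof, its output is $\mathbb EY$. Every listed prefix has probability $0$, so $Y\ge\alpha$ almost surely. Thus the output is at least $\alpha$.

On the other hand, no prefix of an expansion of $\alpha$ is listed. Hence $\alpha$ is approachable, exactly as in the proof of Theorem 5.3.

Proposition 3.3 gives an elementary system with the same two properties. Let $X_1$ be its output letter, and put $f=X_1$. Let $S$ consist of

- the polynomials $\pm(1-X_i^2)$;
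- the linear relations and their negatives;
- the polynomial $-X-X'$ for each relation $(1+X)(1+X')$.

Two projections are orthogonal if and only if their sum is at most $1$. So the tuples satisfying $S$ are the assignments with defect $0$. Thus $S$ is archimedean and $f_\star^{\mathrm{II}_1}\ge\alpha$.

A tracial ultraproduct of matrix assignments approaching $\alpha$ has defect $0$ and output $\alpha$. Tensor the von Neumann algebra it generates with the hyperfinite II$_1$ factor. This gives a point of $\mathcal D_S^{\mathrm{II}_1}$ with value $\alpha$. ∎

**Proposition 6.6.** *Suppose a rational number within $2^{-j}$ of $\beta$ can be computed in time polynomial in $j$. Then some $f\in\operatorname{Sym}\mathbb Z\langle\underline X\rangle$ of degree at most two satisfies $f_\star=f_\star^{\mathrm{II}_1}=\beta$ on the nc polydisc.*

*Proof.* We may assume $|\beta|<1$, and we take $K=\{\beta\}$. Given $x\in\{0,1\}^j$, compute a rational $\beta'$ within $2^{-j-2}$ of $\beta$.

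Let $G_x$ have one question and one answer. It is always won if $\operatorname{dist}(Q_x,\beta')\le2^{-j-1}$, and always lost otherwise. This is a test for $K$ on the class of all tracial algebras. Apply Theorem 5.3 and Corollary 3.4. ∎

**Example 6.7.** There is an integer quadratic polynomial with $f_\star=f_\star^{\mathrm{II}_1}=\pi$ on the nc polydisc. The bounds from [KP16] converge to $\pi$ from below, and the minima over matrices of bounded size converge to it from above. All these numbers are algebraic, so neither sequence reaches its limit.

## 7. CONCLUDING REMARKS

We have characterized the real numbers that occur as $f_\star$, and those that occur as $f_\star^{\mathrm{II}_1}$ under archimedean constraints, for integer data. For $f_\star$, every possible value already occurs for a quadratic objective on the nc polydisc. In commuting variables such problems have rational values, and for eigenvalue optimization they have algebraic values.

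Three questions are not settled here. First, we do not know which pairs $(f_\star^{\mathrm{II}_1},f_\star)$ occur together. Second, Theorem 6.5 uses equality constraints, and on the polydisc itself we have prescribed $f_\star^{\mathrm{II}_1}$ only for polynomial-time computable numbers. Third, our constructions use very many variables, and the least number of variables that permits an uncomputable trace-infimum remains to be determined.
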